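\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{myth}{Theorem}
\newtheorem{mylma}{Lemma}[section]
\newtheorem{mypro}{Proposition}
\newcommand{\arb}{\mathbin{\triangle}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DBF}[1]{\mathrm{DBF}_n^{#1}}
\newcommand{\pf}{\noindent\textbf{Proof}: }

\begin{document}
\title{Complete Axiomatizations for Modal Logics of\\ Belief Arbitration, Merging and Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liau proved completeness for two modal logics of cautious belief fusion. He also defined extensions with arbitration, weighted majority merging, merging under integrity constraints and iterated revision, and left their axiomatization open. We extend his completeness theorems to all four families of operators, separately and together. For arbitration we use his semantics with two small repairs and with the limit assumption that minima are attained. The logics have the finite model property and are decidable when the weights are rational. The merging and revision operators need only a short list of schemes. Arbitration needs infinitely many: with three or more agents, its logic has no finite schematic axiomatization over modus ponens and generalization. We give a decidable set of axioms for it, and a finite one once set difference is added to the arbitration expressions. We also axiomatize majority merging when the distance satisfies the triangle inequality, in which case infinite models are needed.
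\end{abstract}

\section{Introduction}
Information collected from several sources is often contradictory. Multi-agent epistemic logic \cite{fag} describes pooled information by distributed belief, but a single conflict makes every formula a distributed belief. A fusion operator is a rule for obtaining a useful result in spite of such conflicts.

Liau \cite{liau} proposed treating fusion operators as modalities, so that one can reason about merged beliefs and about beliefs concerning them. His main theorems are the soundness and completeness of two systems, $\DBF c$ and $\DBF s$, in which a source that conflicts with more reliable sources is dropped. In both systems, the merged belief at a world is the distributed belief of some subgroup.

Most operators studied in belief merging are not of this kind, since they select worlds according to distance or plausibility. Liau gave modal languages and semantics for four of them: arbitration \cite{ls}, weighted majority merging \cite{lin}, general merging under integrity constraints \cite{kp}, and iterated revision. He left all four axiomatization problems open and singled out arbitration as being of independent interest. We know of no later solution. This paper proves the following.
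\begin{itemize}
\item Completeness extends to every combination of the four families, with finite models and, for rational weights, decidability (Theorem~\ref{main}).
\item The logic of arbitration has a decidable set of axioms, and a finite schematic axiomatization if set difference is allowed (Theorem~\ref{arb}). Without difference it has no finite schematic axiomatization over the usual rules when there are at least three agents (Theorem~\ref{nfa}).
\item The triangle inequality adds two schemes to the logic of majority merging (Theorem~\ref{metric}).
\end{itemize}
The results on arbitration rely on the conventions stated in Section~\ref{secarb}, which repair the conditions printed in \cite{liau} and make the limit assumption precise.

Section~\ref{secpre} recalls the basic logics. Section~\ref{secarb} treats arbitration and Section~\ref{secmer} the other operators. Earlier work is discussed in Section~\ref{secrel} and remaining questions in Section~\ref{seccon}. All proofs are in the appendix.

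\section{Logical Preliminaries}\label{secpre}
Fix agents $1,\ldots,n$. A basic model is a tuple $(W,(\R_i)_{1\le i\le n},V)$, where each $\R_i$ is a serial relation on $W$ and $V$ is a valuation. A \emph{belief state} is a nonempty subset of $W$. Put $\R_G(u)=\bigcap_{i\in G}\R_i(u)$, with $\R_\emptyset(u)=W$. For nonempty $G$, the well-formed formula (wff) $[G]\varphi$ is true at $u$ iff $\varphi$ is true throughout $\R_G(u)$. We write $|\varphi|$ for the truth set of $\varphi$, and $\supset,\equiv$ for implication and equivalence.

Let $A>B$ be $A\cap B$ if this set is nonempty, and $A$ otherwise. The operation associates to the left. For a reliability order $i_1>\cdots>i_m$, \emph{level skipping} produces the state $\R_{i_1}(u)>\cdots>\R_{i_m}(u)$. \emph{Level cutting} produces $\R_{G_1}(u)>\cdots>\R_{G_m}(u)$, where $G_j=\{i_1,\ldots,i_j\}$. The logic $\DBF c$ has boxes for groups and for level cutting. The logic $\DBF s$ has boxes for intersections of level skipping states.

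We use the following facts about Liau's two systems \cite[Sections 3 and 4]{liau}. All their boxes are normal. They prove $\neg[i]\bot$, and $[G]\varphi\supset[H]\varphi$ for $G\subseteq H$. Once the truth values of the wffs $[H]\bot$ are fixed, their remaining axioms reduce each box to some $[G]$, by the same case distinctions as the semantics.

Let $\preceq$ be a total pre-order on $W$ and let $X\subseteq W$. A wff \emph{holds initially} in $(X,\preceq)$ if $X=\emptyset$, or if for some $w_0\in X$ it is true at all $w\in X$ with $w\preceq w_0$. When $X$ has minimal elements, this means that it is true at all of them.

\section{Arbitration}\label{secarb}
An \emph{arbitration frame} is a nonempty set $W$ together with a relation $\le_C$ on belief states for each belief state $C$. For all belief states $A,B,C,D$ we require:
\begin{enumerate}
\item $\le_C$ is transitive;
\item if $A\subseteq B$, then $B\le_C A$;
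\item $A\le_C A\cup B$ or $B\le_C A\cup B$;
\item $B\le_A E$ for every belief state $E$ iff $A\cap B\ne\emptyset$;
\item $A\le_{C\cup D}B$ iff ($C\le_{A\cup B}D$ and $A\le_C B$) or ($D\le_{A\cup B}C$ and $A\le_D B$);
\item (limit assumption) $\{w\}\le_A B$ for some $w\in B$.
\end{enumerate}
Worlds are compared as singletons, and arbitration is defined by
\[A\arb B=\min(A,\le_B)\cup\min(B,\le_A).\]
We also put $X\arb\emptyset=\emptyset\arb X=X$ for every $X\subseteq W$.

These are the conditions of \cite[Section 6.4]{liau}, with three points of interpretation. First, condition 3 is printed there with ``and'', which together with 1, 2 and 4 would force $W$ to be a singleton. Second, condition 4 cannot hold for $A=\emptyset$, so we treat the empty set separately. Third, Liau's limit assumption asks that $\min(B,\le_A)$ be nonempty, and we understand this to mean that the rank of $B$ is attained. On finite frames condition 6 is automatic. On infinite frames the weaker reading would make one of Liau's own axioms unsound.\footnote{Let $W=\{b,b'\}\cup\mathbb N$. Add an ideal point $\infty$ to every set whose trace on $\mathbb N$ lies in a fixed nonprincipal ultrafilter, and compare sets by least distance. Let the distance be 1 between $\infty$ and $b$, 2 between $0$ and $b'$, and 3 between other distinct points. For $A=\{b,b'\}$, $B=\mathbb N\setminus\{0\}$ and $C=\{0\}$, the set $A\arb(B\cup C)=\{b,0\}$ differs from $A\arb B$, from $A\arb C$ and from their union. This refutes his fifth axiom.}

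\emph{Terms} are built from the agents by $\cap,\cup,\arb$ and set difference $-$. A model is a basic model whose set of worlds carries an arbitration frame. The value $\R_a(u)$ of a term $a$ is computed from the sets $\R_i(u)$, and $u\models[a]\varphi$ iff $\R_a(u)\subseteq|\varphi|$. We call this language $\DBF d$ and its difference-free part $\DBF a$. The terms of $\DBF a$ are Liau's arbitration expressions; he writes $+$ for $\cap$ and $\cdot$ for $\cup$. Since $A>B$ equals $(A\cap B)\arb A$, the language $\DBF a$ contains both $\DBF c$ and $\DBF s$.

We abbreviate $(a\arb b)\cap b$ by $a*b$. It denotes the part of $b$ closest to $a$. We also write $a\subseteq b$ for $a\cap b=a$. A \emph{law} is an expression
\[\eta_1,\ldots,\eta_l\ \Rightarrow\ a_1=b_1\ \vee\cdots\vee\ a_k=b_k\qquad(k,l\ge0)\]
in which the terms are built from variables and each $\eta_j$ has the form $c=\emptyset$ or $c\neq\emptyset$. The empty disjunction is written $\bot$. An \emph{arbitration algebra} is a lattice with least element $\emptyset$ and operations $-,\arb$ that satisfies the laws in Figure~\ref{figlaws}.

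\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
L0 & the equations of distributive lattices;\quad $(a\cap b)\cup(a-b)=a$;\\
   & $a=\emptyset\Rightarrow a\subseteq b$;\quad $(a-b)\cap b\ne\emptyset\Rightarrow\bot$\\
L1 & $a\arb b=b\arb a$\\
L2 & $a\arb b\subseteq a\cup b$\\
L3 & $a=\emptyset\Rightarrow a\arb b=b$\\
L4 & $a\cap b\ne\emptyset\Rightarrow a\arb b=a\cap b$\\
L5 & $b\ne\emptyset,\ a*b=\emptyset\Rightarrow\bot$\\
L6 & $(a*b)\cap c\ne\emptyset\Rightarrow a*(b\cap c)=(a*b)\cap c$\\
L7 & $(b*a)\cap c\ne\emptyset\Rightarrow(a\cap c)*b\subseteq a*b$\\
L8 & $(a\cup c)*b\subseteq(a*b)\cup(c*b)$\\
L9 & $(b*a)*b=a*b$
\end{tabular}}
\caption{The laws of arbitration algebras}\label{figlaws}
\end{figure}

\begin{mypro}\label{laws}
For a law with $m$ distinct subterms, the following are equivalent:
\begin{enumerate}
\item it holds in all arbitration algebras;
\item it holds for all subsets of all arbitration frames;
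\item it holds for all subsets of all arbitration frames with at most $2^m$ worlds.
\end{enumerate}
\end{mypro}
Such a law is called \emph{valid}. By the third clause, validity of laws is decidable.

A \emph{context} $t(\cdot)$ is a term with one hole. A \emph{modal instance} of a law is obtained by substituting terms for its variables and forming the wff
\[\eta_1'\wedge\cdots\wedge\eta_l'\ \supset\ \bigvee_{j=1}^k\bigl([t_j(a_j)]\varphi_j\equiv[t_j(b_j)]\varphi_j\bigr).\]
Here the contexts $t_j$ and the wffs $\varphi_j$ are arbitrary, $(c=\emptyset)'$ is $[c]\bot$, and $(c\ne\emptyset)'$ is $\neg[c]\bot$. Figure~\ref{figarb} gives the axiomatic systems.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
P & propositional tautologies\\
A1 & $[a]\varphi\wedge[a](\varphi\supset\psi)\supset[a]\psi$\\
A2 & $\neg[i]\bot$\\
A3 & $[a\cup b]\varphi\equiv([a]\varphi\wedge[b]\varphi)$\\
A4 & for $\DBF d$: the modal instances of L0--L9\\
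   & for $\DBF a$: the modal instances of valid difference-free laws\\
Rules & modus ponens (MP); from $\varphi$ infer $[a]\varphi$ (Gen)
\end{tabular}}
\caption{The systems for arbitration, each taken in its own language}\label{figarb}
\end{figure}

\begin{myth}\label{arb}
In each of $\DBF d$ and $\DBF a$, $\models\varphi$ iff $\vdash\varphi$.
\end{myth}

The system $\DBF a$ uses infinitely many laws, and this cannot be avoided. A \emph{scheme} is a wff that may contain metavariables for wffs and for terms. It is valid if all its instances in $\DBF a$ are valid. The \emph{rank} of a scheme or a law is the number of occurrences of $\arb$ in it.

\begin{myth}\label{nfa}
Let $n\ge3$. For every $r$ there is a valid wff of $\DBF a$ that cannot be derived in that language, by MP and Gen, from the instances of valid schemes of rank at most $r$ and the modal instances of valid difference-free laws of rank at most $r$. In particular, no finite set of schemes and laws axiomatizes $\DBF a$ over these rules.
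\end{myth}
Liau listed seven axioms for arbitration and noted that they are incomplete. By Theorem~\ref{nfa}, no finite addition of schemes in his language completes them.

\section{Merging and Revision}\label{secmer}
The semantics in this section are those of \cite[Sections 6.3, 6.5 and 7.1]{liau}.

\subsection{Merging by majority}
A \emph{weight vector} is a nonzero $\lambda\in\mathbb R_{\ge0}^n$. Its support is denoted by $G_\lambda$. We write $\one_G$ for the indicator vector of $G$, and $\one_i$ for $\one_{\{i\}}$. The operator $[\lambda]$ is Liau's $[M(G_\lambda,\lambda)]$. A model now carries a symmetric function $\mu:W\times W\to\mathbb R_{\ge0}$ with $\mu(w,w)=0$. At a world $u$, put
\[d_i(w)=\inf\{\mu(w,v)\mid v\in\R_i(u)\},\]
and call $\sum_i\lambda_id_i(w)$ the \emph{$\lambda$-cost} of $w$. Then $u\models[\lambda]\varphi$ iff $\varphi$ holds initially in $W$ ordered by $\lambda$-cost.

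The axioms are M1--M4 in Figure~\ref{figmaj}. The axioms M5 and M6 are used only when the triangle inequality is imposed. They concern an agent who outweighs all the others together.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
M1 & A1 and Gen for $[\lambda]$, and $\neg[\lambda]\bot$\\
M2 & $[\lambda]\varphi\equiv[c\lambda]\varphi$ \quad for $c>0$\\
M3 & $[\lambda]\varphi\supset[G_\lambda]\varphi$\\
M4 & $\neg[G_\lambda]\bot\wedge[\nu]\varphi\supset[\lambda]\varphi$ \quad if $G_\nu\subseteq G_\lambda$\\[4pt]
\multicolumn{2}{l}{For $\lambda_i=\sum_{j\ne i}\lambda_j$:}\\
M5 & $[\lambda+\one_i]\varphi\equiv[\lambda+c\one_i]\varphi$ \quad for $c>0$\\
M6 & $[i]\varphi\wedge[\lambda+\one_i]\neg\varphi\wedge([\one_i]\psi\vee[\lambda]\psi)\supset[\lambda+\one_i]\psi$
\end{tabular}}
\caption{The axioms for majority merging}\label{figmaj}
\end{figure}

\subsection{General merging and revision}
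For general merging, a model assigns a total pre-order $\le_{\mathcal U}$ on $W$ to each finite nonempty multi-set $\mathcal U$ of belief states. With $\sqcup$ denoting multi-set union, the conditions are:
\begin{enumerate}
\item[(i)] if $w,w'\in\bigcap\mathcal U$, then $w\le_{\mathcal U}w'$;
\item[(ii)] if $w\in\bigcap\mathcal U$ and $w'\notin\bigcap\mathcal U$, then $w<_{\mathcal U}w'$;
\item[(iii)] for each $w\in U$ there is $w'\in U'$ with $w'\le_{\{U,U'\}}w$;
\item[(iv)] if $w\le_{\mathcal U}w'$ and $w\le_{\mathcal U'}w'$, then $w\le_{\mathcal U\sqcup\mathcal U'}w'$, strictly so if one premise is strict.
\end{enumerate}
Let $\le_G^u$ be the pre-order assigned to the multi-set of the states $\R_i(u)$ with $i\in G$. Then $u\models[\triangle_\alpha(G)]\varphi$ iff $\varphi$ holds initially in $(|\alpha|,\le^u_G)$.

A \emph{revision expression} has the form $r=i\circ x_1\circ\cdots\circ x_m$, where $m\geq1$ and each $x_k$ is an agent $j$ or a wff $\alpha$. Let $X_k$ be $\R_j(u)$ or $|\alpha|$ accordingly. Order the worlds lexicographically: members of $X_{m-1}$ precede nonmembers, ties are broken in the same way by $X_{m-2},\ldots,X_1$, and remaining ties by $\le^u_{\{i\}}$. Then $u\models[r]\varphi$ iff $\varphi$ holds initially in $X_m$ under this order. For revision alone, only the pre-orders of single belief states and conditions (i) and (ii) are required. When both families are present, $[i\circ\alpha]$ and $[\triangle_\alpha(\{i\})]$ are the same operator. The assignment $\le$, the function $\mu$ and the arbitration frame are independent components of a model.

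We treat the two families together. The \emph{indices} of general merging are the pairs $(G,\emptyset)$ with $G\ne\emptyset$. The indices of revision are the pairs $(\{i\},H)$, where $H$ is any set of agents. Let $[G|\emptyset,\alpha]$ stand for $[\triangle_\alpha(G)]$, or for $[i\circ\alpha]$ when $G=\{i\}$. For $H=\{j_1,\ldots,j_k\}\ne\emptyset$ define
\[[\{i\}|H,\alpha]\varphi\ :=\ [H]\neg\alpha\vee[i\circ j_1\circ\cdots\circ j_k\circ\alpha]\varphi.\]
The universal modality is $[\emptyset]\varphi:=[\{1\}|\emptyset,\neg\varphi]\bot$.

For $r$ as above and $J\subseteq\{1,\ldots,m\}$, let $H_J$ be the set of agents and $\alpha_J$ the conjunction of the wffs among the $x_k$ with $k\in J$. Put $J_k=\{k\}\cup\{l\in J\mid l>k\}$ and
\[con(J)=\neg[H_J]\neg\alpha_J,\qquad sel(J)=\bigwedge_{k\in J}con(J_k)\wedge\bigwedge_{k\notin J}\neg con(J_k).\]
Figure~\ref{figcon} gives the axioms. R1 and R2 are included only when revision is present.

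\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{ll}
U1 & the S5 axioms and Gen for $[\emptyset]$\\
U2 & $[\emptyset]\varphi\supset\Box\varphi$ \quad for each base or majority operator $\Box$\\
C1 & $[G|H,\alpha]\varphi\wedge[G|H,\alpha](\varphi\supset\psi)\supset[G|H,\alpha]\psi$\\
C2 & $[H](\alpha\supset\varphi)\supset[G|H,\alpha]\varphi$\\
C3 & $[G|H,\alpha]\bot\supset[H]\neg\alpha$\\
C4 & $\neg[G|H,\alpha]\neg\beta\supset([G|H,\alpha\wedge\beta]\varphi\equiv[G|H,\alpha](\beta\supset\varphi))$\\
C5 & $[H](\alpha\equiv\beta)\supset([G|H,\alpha]\varphi\equiv[G|H,\beta]\varphi)$\\
C6 & $\neg[G\cup H]\neg\alpha\supset([G|H,\alpha]\varphi\equiv[G\cup H](\alpha\supset\varphi))$\\
R1 & $\neg con(\{m\})\supset[r]\varphi$\\
R2 & $sel(J)\supset([r]\varphi\equiv[\{i\}|H_J,\alpha_J]\varphi)$ \quad if $m\in J$
\end{tabular}}
\caption{The axioms for general merging and revision, for each index $(G,H)$}\label{figcon}
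\end{figure}

\subsection{Completeness}
\begin{myth}\label{main}
Take $\DBF c$, $\DBF s$ or $\DBF a$ as the base logic. Add any selection of majority merging, general merging and revision, with the corresponding axioms (M1--M4 for majority merging). For every wff $\varphi$ of the resulting language, $\models\varphi$ iff $\vdash\varphi$. A satisfiable wff of length $l$ has a model with $2^{O(l+n)}$ worlds. Validity is decidable if the weights are rational.
\end{myth}
Liau's two theorems are the cases in which nothing is added to $\DBF c$ or $\DBF s$. The soundness proof does not use (iii) or (iv). Hence these two conditions, which express fairness and agreement between subgroups, contribute no valid wffs to these languages.

\begin{myth}\label{metric}
Add M5 and M6 to any system of Theorem~\ref{main} that includes majority merging. The result is sound for the models in which $\mu$ satisfies the triangle inequality. It is complete already for those in which $\mu$ is a metric.
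\end{myth}
Infinite models are needed here. For $n=2$, the wff $[1]p\wedge[(2,1)]\neg p$ is true on the subspace $\{0,1\}\cup\{1+1/k\mid k\ge1\}$ of the real line, with $\R_1(u)=|p|=\{1+1/k\mid k\geq1\}$ and $\R_2(u)=\{0\}$. In a finite model with the triangle inequality, moving to a nearest point of $\R_1(u)$ never increases the $(2,1)$-cost, so the wff is false.

\section{Related Works}\label{secrel}
\subsection{Modal logics of fusion}
Liau's framework is developed further in \cite{liau04,liau05}. Christoff, Gratzl and Roy \cite{cgr} axiomatize the lexicographic merge of plausibility relations. Lorini and Rozplokhas \cite{lr} axiomatize graded distributed belief obtained from weighted belief bases. Those operators and their semantics differ from the ones considered here.

\subsection{Distance-based revision}
Lehmann, Magidor and Schlechta \cite{lms} characterize distance-based revision using loop conditions of unbounded length. Schlechta \cite{sch} and Ben-Naim \cite{bn} show that such classes of operators have no finite characterization. Theorem~\ref{nfa} borrows from this work the idea of a long cycle that no bounded condition can detect. Their results do not imply ours. Arbitration frames need not come from distances, they permit such cycles, and they are defined by finitely many conditions. Our obstruction lies in sets that terms cannot name, and it disappears when difference is added.

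\subsection{Techniques used}
C1--C6 adapt familiar axioms of conditional logic and conditional belief \cite{lewis,board}, and the extraction of a ranking from them is standard. Sums of distances are a standard source of assignments satisfying (i)--(iv) \cite{kp}. Building a finite model one step at a time, with valid one-step principles as axioms, follows \cite{schr}. The congruence used for $\DBF d$ is a form of the Leibniz congruence \cite{bp}.

\section{Conclusions and Further Research}\label{seccon}
Liau's completeness theorems extend to all four families of operators that he proposed. Merging and revision have short axiomatizations, while arbitration with three or more agents requires infinitely many schemes unless the language is enlarged.

We have not determined the exact complexity of these logics. We also do not claim completeness when difference is combined with the operators of Section~\ref{secmer}. That language can say that two agents have the same belief state, and further axioms are then needed.

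\appendix
\section{Proofs of the Proposition and Theorems}

\subsection{Proof of Proposition \ref{laws}}
\begin{mylma}\label{sound}
The subsets of an arbitration frame form an arbitration algebra. Each $\le_A$ is a total pre-order, and for belief states $A$ and $B'\subseteq B$,
\begin{equation}\label{meet}
A*B=\min(B,\le_A),\qquad B'\text{ meets }A*B\ \text{ iff }\ B'\le_A B.
\end{equation}
Moreover, $B\le_A C$ iff $B$ meets $A*(B\cup C)$.
\end{mylma}
\pf Conditions 1--3 show that $\le_A$ is a total pre-order and that $B\le_AC$ iff $B\le_AB\cup C$. By 2 and 6,
\[\min(B,\le_A)=\{w\in B\mid\{w\}\le_AB\},\]
and $B'$ meets this set iff $B'\le_AB$. By 4, the set equals $A\cap B$ when $A$ meets $B$. So it equals $(A\arb B)\cap B$ whether or not $A$ meets $B$. This proves (\ref{meet}) and the last assertion.

L0 is clear, and the other laws are immediate when an argument is empty. For nonempty arguments, L1--L6 follow from the preceding paragraph. Condition 5, applied to $\{w\}$ and $B$ with $w\in B$, gives
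\[w\in(C\cup D)*B\ \text{ iff }\ (C\le_BD\text{ and }w\in C*B)\text{ or }(D\le_BC\text{ and }w\in D*B).\]
This gives L8. If $C\subseteq D$ meets $B*D$, then $C\le_BD$, so $C*B\subseteq D*B$. This is L7. For L9 take $C=B*A$ and $D=A\setminus C$. Either $D$ is empty, or $C<_BD$ by (\ref{meet}). In both cases $A*B=C*B$. $\Box$

To construct frames, we use the following conditions on an operation $*$ on the nonempty subsets of a set:
\begin{description}
\item[S1] $\emptyset\ne X*Y\subseteq Y$.
\item[S2] If $X$ meets $Y$, then $X*Y=X\cap Y$.
\item[S3] If $Y'\subseteq Y$ meets $X*Y$, then $X*Y'=(X*Y)\cap Y'$.
\item[S4] $X*Y=\bigcup_{x\in Y*X}\{x\}*Y$.
\end{description}

\begin{mylma}\label{frame}
An operation satisfying S1--S4 is the operation $*$ of an arbitration frame.
\end{mylma}
\pf Define $A\le_CB$ iff $C*(A\cup B)$ meets $A$. Conditions 2, 3 and 6 follow from S1. Condition 4 follows from S2, taking $E=A$ for the direction from left to right.

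Suppose $A\le_CB\le_CD$, and let $Z=C*(A\cup B\cup D)$. If $Z$ meets $B\cup D$, then it meets $B$ by S3. So $Z$ meets $A\cup B$ in any case, and hence it meets $A$ by S3. A further use of S3 gives $A\le_CD$.

For condition 5, let $X=C\cup D$ and $Y=A\cup B$. By S4, $A\le_XB$ iff $\{x\}*Y$ meets $A$ for some $x\in Y*X$. By S3 and S4, there is such an $x$ in $C$ iff $Y*X$ meets $C$ and $C*Y$ meets $A$. This says that $C\le_YD$ and $A\le_CB$. The same holds with $C$ and $D$ exchanged.

Finally, for $w\in C*B$ and $v\in B$, S3 gives $C*\{w,v\}=(C*B)\cap\{w,v\}$. Hence $\min(B,\le_C)=C*B$. $\Box$

\begin{mylma}\label{pull}
Let $(e_w)_{w\in C}$ be a finite family of nonzero elements of an arbitration algebra, and put $e_X=\bigcup_{w\in X}e_w$. Then the operation
\[X\odot Y=\{y\in Y\mid e_y\cap(e_X*e_Y)\ne\emptyset\}\]
satisfies S1, S3 and S4.
\end{mylma}
\pf S1 follows from L5 and distributivity, and S3 from L6. For S4, let $Z=Y\odot X$. By distributivity $e_Y*e_X\subseteq e_Z$, so $e_Y*e_Z=e_Y*e_X$ by L6. Two uses of L9 give $e_X*e_Y=e_Z*e_Y$. By L8, this element is included in $\bigcup_{x\in Z}e_x*e_Y$. By L7, each member of that union is included in $e_X*e_Y$. The two elements are therefore equal, and S4 follows. $\Box$

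\begin{mylma}\label{glue}
Let $C_1,\ldots,C_m$ be disjoint subsets of $W$, with operations $*_h$ satisfying S1, S3 and S4. Define $X*Y=X\cap Y$ if $X$ meets $Y$. Otherwise let $X*Y=(X\cap C_h)*_h(Y\cap C_h)$ for the least $h$ such that both arguments are nonempty. If there is no such $h$, let $X*Y=Y$. Then $*$ satisfies S1--S4.
\end{mylma}
\pf S1 and S2 are clear. The pairs $(X,Y')$, $(Y,X)$ and $(\{x\},Y)$ occurring in S3 and S4 fall under the same clause as $(X,Y)$, with the same $h$. Within each clause, S3 and S4 hold. $\Box$

By L0, an arbitration algebra is a generalized Boolean algebra. So $m$ elements generate, under $\cap,\cup,-$, a finite algebra with fewer than $2^m$ atoms.

\begin{mylma}\label{rep}
Let $B\neq\{\emptyset\}$ be a finite $(\cap,\cup,-)$-subalgebra of an arbitration algebra. Let $(e_w)_{w\in C}$ be a finite list of all its atoms, possibly with repetitions, and put $\hat x=\{w\mid e_w\subseteq x\}$. The map $x\mapsto\hat x$ embeds $B$ in the subsets of $C$, and $C$ carries an arbitration frame in which $\hat x\arb\hat y=\widehat{x\arb y}$ whenever $x,y,x\arb y\in B$.
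\end{mylma}
\pf The first assertion is standard. Apply Lemma~\ref{pull}, then Lemma~\ref{glue} with $m=1$, then Lemma~\ref{frame}. If $x$ or $y$ is zero, or if they overlap, the equation follows from L1, L3 and L4. Otherwise $x*y\in B$, $e_{\hat x}=x$ and $e_{\hat y}=y$, so $\hat x*\hat y=\hat x\odot\hat y=\widehat{x*y}$. The same holds for $y*x$, and $x\arb y=(x*y)\cup(y*x)$ by L1 and L2. $\Box$

In Proposition~\ref{laws}, clause 1 implies clause 2 by Lemma~\ref{sound}, and clause 2 implies clause 3. If a law fails in an algebra, apply Lemma~\ref{rep}, without repetitions, to the subalgebra generated by the values of its subterms. This refutes the law in a frame with fewer than $2^m$ worlds. If all those values are zero, a one-world frame will do. $\Box$

\subsection{Proof of Theorem \ref{arb}}\label{pfarb}
Soundness follows from Lemma~\ref{sound}. We set up the completeness proof so that it also serves Theorems~\ref{main} and~\ref{metric}.

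Let $\varphi_0$ belong to a maximal consistent set $\Gamma_0$. Let $\Sigma$ be its set of subformulas, including those inside operators. Let $\mathcal C$ consist of all maximal consistent sets, or, if $[\emptyset]$ is present, of those that include $\{\psi\mid[\emptyset]\psi\in\Gamma_0\}$. The set of \emph{types} is $T=\{\Gamma\cap\Sigma\mid\Gamma\in\mathcal C\}$. For each type $t$, fix $\Gamma_t\in\mathcal C$ with $\Gamma_t\cap\Sigma=t$. Put
\[\chi_s=\bigwedge s\wedge\bigwedge_{\psi\in\Sigma\setminus s}\neg\psi,\qquad\chi_S=\bigvee_{s\in S}\chi_s.\]
A type gives a truth value to every Boolean combination of members of $\Sigma$.

Fix $t$. If $\Box$ is a base operator, a majority operator or $[\emptyset]$, let
\[T_\Box=\{s\in T\mid\neg\Box\neg\chi_s\in\Gamma_t\}.\]
We write $T_a$, $T_H$ and $T_\lambda$ for these sets, suppressing $t$. If $[\emptyset]$ is absent, $\chi_T$ is provable. If it is present, U1 gives $[\emptyset]\chi_T\in\Gamma_t$ and $T_\emptyset=T$. So $\Box\chi_T\in\Gamma_t$ by Gen or U2. By normality, for every Boolean combination $\psi$ of members of $\Sigma$,
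\begin{equation}\label{box}
\Box\psi\in\Gamma_t\quad\text{iff}\quad\text{every }s\in T_\Box\text{ satisfies }\psi.
\end{equation}
Let $\Theta$ be the finite set consisting of the terms for the groups, the terms for the base operators of $\varphi_0$, and their subterms.

\begin{mylma}\label{core}
There are a finite arbitration frame $C^t$, nonempty sets $R_i^t\subseteq C^t$ and a labelling $\tau:C^t\to T$ such that, for every $a\in\Theta$, the value of $a$ has exactly the labels $T_a$.
\end{mylma}
\pf For $\DBF c$ and $\DBF s$, take the pairs $(H,s)$ with $H\ne\emptyset$ and $s\in T_H$. Label $(H,s)$ by $s$, and put it in $R^t_i$ iff $i\in H$. A group $G$ then has the labels $\bigcup_{H\supseteq G}T_H=T_G$. Every other operator reduces to the same group in $C^t$ as in $\Gamma_t$. Any frame on $C^t$ will do, for example that of Lemma~\ref{glue} with $m=0$.

For the other two systems, let $\Theta^+$ be a finite set that includes $\Theta$ and represents every lattice combination of members of $\Theta$. We first find a homomorphism $v$ from the terms to an arbitration algebra such that, for $a,b\in\Theta^+$,
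\begin{equation}\label{hom}
v(a)=\emptyset\text{ iff }T_a=\emptyset,\qquad v(a)=v(b)\text{ implies }T_a=T_b.
\end{equation}

In $\DBF d$, put $a\sim b$ iff $[c(a)]\psi\equiv[c(b)]\psi$ is in $\Gamma_t$ for all contexts $c$ and all wffs $\psi$. This is a congruence. Read $a=\emptyset$ as $[a]\bot\in\Gamma_t$. Then the quotient satisfies L0--L9. Indeed, if the hypotheses of one of these laws held and its conclusion failed, a witnessing context and wff (none is needed if the conclusion is $\bot$) would give a modal instance that is not in $\Gamma_t$. By the last two laws of L0, the terms with $[a]\bot\in\Gamma_t$ form exactly the least class. So the quotient map satisfies (\ref{hom}).

In $\DBF a$, regard the agents as variables and form the following law. Its hypotheses are $a=\emptyset$ or $a\ne\emptyset$, according as $T_a$ is empty or not, for all $a\in\Theta^+$. Its disjuncts are all equations $a=b$ with $a,b\in\Theta^+$ and $T_a\ne T_b$. For each disjunct choose the trivial context and a wff $\neg\chi_s$, where $s$ lies in exactly one of $T_a,T_b$. The resulting modal instance is not in $\Gamma_t$, so the law is not valid. An assignment refuting it gives $v$.

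Let $B$ be generated by $v(\Theta)$ under $\cap,\cup,-$. For an atom $e$ of $B$, let $m_e\in\Theta^+$ be the intersection of all $a\in\Theta$ with $e\subseteq v(a)$. There is at least one such $a$, and $T_{m_e}\ne\emptyset$ by (\ref{hom}). Put
\[C^t=\{(e,s)\mid e\text{ is an atom and }s\in T_{m_e}\},\qquad\tau(e,s)=s.\]
Apply Lemma~\ref{rep}, with $(e,s)$ listing the atom $e$. Let $R_i^t=\widehat{v(i)}$, which is nonempty by A2. By induction, each $a\in\Theta$ has the value $\widehat{v(a)}$, whose set of labels is $\bigcup_{e\subseteq v(a)}T_{m_e}$. Since $v(a)=\bigcup_{e\subseteq v(a)}v(m_e)$, this set equals $T_a$ by A3 and (\ref{hom}). $\Box$

We call $C^t$ the \emph{core} of $t$. Let $W$ be the disjoint union of the cores, together with one further world labelled $s$ for each $s\in T$. Give $W$ the frame obtained from the cores by Lemmas~\ref{glue} and~\ref{frame}, and put $\R_i(u)=R_i^{\tau(u)}$. At $u$, terms have the same values as in the core of $\tau(u)$. By Lemma~\ref{core} and (\ref{box}), induction on $\psi\in\Sigma$ gives
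\begin{equation}\label{truth}
u\models\psi\quad\text{iff}\quad\psi\in\tau(u).
\end{equation}
Hence $\varphi_0$ is satisfiable. $\Box$

\subsection{Proof of Theorem \ref{nfa}}
Choose $k\ge3$ with $2k>r$. We construct $2k$ frames that almost agree on a lattice of sets. Taking the majority value gives a structure that satisfies all the permitted axioms. We then exhibit an unsatisfiable wff that is true in this structure.

\paragraph{The frames.}
Indices $i,j$ are taken modulo $k$. Call $(i,j)$ \emph{remote} if $i\notin\{j,j+1\}$. The \emph{left} worlds are $x_i,z_i,d_{ij}$ and the \emph{right} worlds are $y_j,c_{ij}$, where double indices range over remote pairs. Let $W_0$ be the set of all these worlds, and let $X_i=\{x_i,z_i\}$.

Let $E_1,\ldots,E_q$ list the sets $X_i$ and the singletons of all worlds of $W_0$ other than the $x_i$. Add new worlds $g_1,\ldots,g_q$ to obtain $W$. Let $\mathcal L$ be the lattice of all $U\subseteq W$ such that $x_i\in U$ implies $z_i\in U$ for every $i$.

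The \emph{links} are $F_{2j}=X_j\times\{y_j\}$ and $F_{2j+1}=X_{j+1}\times\{y_j\}$, indexed modulo $2k$. For each $\beta$ modulo $2k$, give the links lengths in the interval $(4,5)$ so that $F_{h+1}$ is shorter than $F_h$ for all $h\ne\beta$. Define a symmetric distance $\delta_\beta$ that vanishes on the diagonal. A pair in a link gets the length of that link. For remote $(i,j)$ the distances are
\[\begin{array}{c|cc}
 & c_{ij} & y_j\\\hline
z_i & 2 & 3\\
d_{ij} & 6 & 5\\
x_i & 7 & 7
\end{array}\]
Further, $\delta_\beta(g_h,g_{h+1})=1/(h+1)$, and $\delta_\beta(g_h,w)=h/(h+1)$ for $w\in E_h$. All remaining pairs of distinct worlds have distance 1.

Let $U*_\beta V$ be the set of worlds of $V$ nearest to $U$, with the following exceptions. Suppose $\{z_i,d_{ij}\}\subseteq U\subseteq X_i\cup\{d_{ij}\}$ and $V$ is $\{c_{ij}\}$ or $\{c_{ij},y_j\}$. Then we call $(U,V)$ and $(V,U)$ \emph{exceptional} and put
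\[U*_\beta V=V,\qquad\{c_{ij}\}*_\beta U=\{d_{ij}\},\qquad\{c_{ij},y_j\}*_\beta U=\{z_i,d_{ij}\}.\]

We check S1--S4. The unmodified nearest-point operation satisfies them, and S1 and S2 are not affected. Consider S3 and S4 for a pair that is not exceptional. Apart from its reverse, they involve only subpairs with the same least distance. Suppose one of these were exceptional. Then the least distance would be 2, and the given pair would have $z_i,d_{ij}$ on one side and $c_{ij}$ on the other. Only $x_i,z_i,d_{ij}$ are at distance greater than 1 from $c_{ij}$, and only $c_{ij},y_j$ are at distance greater than 1 from $d_{ij}$. So the given pair would be exceptional too. Hence S3 and S4 hold for it as they do for the unmodified operation.

For an exceptional pair, S3 holds because $x_i$ is farther from both $c_{ij}$ and $y_j$ than $z_i$ and $d_{ij}$ are. S4 is trivial when $V=\{c_{ij}\}$. When $V=\{c_{ij},y_j\}$, it follows from
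\begin{align*}
\{z_i\}*_\beta V&=\{c_{ij}\}, & \{d_{ij}\}*_\beta V&=\{y_j\},\\
\{c_{ij}\}*_\beta U&=\{d_{ij}\}, & \{y_j\}*_\beta U&=\{z_i\}.
\end{align*}
By Lemma~\ref{frame} we obtain a frame, whose arbitration we denote by $\arb_\beta$.

The lattice $\mathcal L$ is closed under $\arb_\beta$. Indeed, $\delta_\beta(z_i,w)\le\delta_\beta(x_i,w)$ for all $w\notin X_i$, and exceptional values contain no $x_i$.

\paragraph{The majority structure.}
We claim that for $U,V\in\mathcal L$, the value $U\arb_\beta V$ is the same for all $\beta$ with at most one exception. It can depend on $\beta$ only if $U$ and $V$ are nonempty and their least distance lies in $(4,5)$. Then one of them, say $U$, consists of left worlds, and the other of right worlds. If $U$ meets $X_i$ and $y_j\in V$, then $z_i\in U$, so $(i,j)$ is not remote. Thus the links meeting $U\times V$ form a complete bipartite subgraph of a cycle of length $2k\ge6$. There is either one such link, or there are two consecutive ones $F_h,F_{h+1}$. In the first case all $\beta$ agree, and in the second all $\beta\ne h$ agree. This proves the claim. Let $U\arb V$ be the majority value.

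At every world, give agent 2 the set of $g_h$ with $h$ odd, agent 3 the set of $g_h$ with $h$ even, and every other agent the set $W_0$. Let $p$ be true exactly at the worlds $x_i$. Evaluating terms in $(\mathcal L,\arb)$ defines a structure $M$ in which wffs are interpreted as usual.

Every member of $\mathcal L$ has a \emph{name}, that is, a term with that value under $\arb$ and under every $\arb_\beta$. The term $1*2$ names $\{g_1\}$. If $a$ names $\{g_h\}$, then $a*1$ names $E_h$, and for $h<q$ one of $a*2$, $a*3$ names $\{g_{h+1}\}$. Every nonempty member of $\mathcal L$ is a union of these sets, and $2\cap3$ names $\emptyset$.

Consider an instance of a valid scheme of rank at most $r$. Replace the terms substituted for its metavariables by names of their values in $M$. Replace the substituted wffs by fresh atoms with the same truth sets. Outside the names, $\arb$ is applied to at most $r<2k$ pairs, so some $\arb_\beta$ agrees with it on all of them. The new instance is true everywhere in the corresponding model, so the original instance is true everywhere in $M$.

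In the same way, every valid difference-free law of rank at most $r$ holds in $(\mathcal L,\arb)$, so its modal instances are true everywhere in $M$. The rules MP and Gen preserve truth everywhere in $M$. It remains to find an unsatisfiable wff $\theta$ that is true in $M$, since $\neg\theta$ is then valid and not derivable.

\paragraph{The wff $\theta$.}
Let $X_i,Y_j,C_{ij},D_{ij}$ now stand for names of $X_i,\{y_j\},\{c_{ij}\},\{d_{ij}\}$. Put $V_{ij}=Y_j\cup C_{ij}$ and $\langle a\rangle=\neg[a]\neg$. Let $\theta$ be the conjunction of the following wffs, for all remote $(i,j)$:
\begin{enumerate}
\item[(a)] $[V_{ij}*(X_i\cup D_{ij})]\neg p$,\quad $\langle(V_{ij}*(X_i\cup D_{ij}))\cap D_{ij}\rangle\top$,\quad $\langle(D_{ij}*V_{ij})\cap Y_j\rangle\top$;
\item[(b)] $\langle Y_j*X_{j+1}\rangle p$,\quad $[(Y_j*(X_{j+1}\cup X_j))\cap X_j]\bot$,\quad $[(Y_j*(X_{j+1}\cup D_{ij}))\cap D_{ij}]\bot$;
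\item[(c)] $\langle(Y_j\cup Y_{j+1})*X_{j+1}\rangle p$,\quad $[(X_{j+1}*(Y_j\cup Y_{j+1}))\cap Y_j]\bot$.
\end{enumerate}
These are true in $M$, by the table, the exceptional values, and the fact that the majority makes each $F_{h+1}$ shorter than $F_h$.

Suppose $\theta$ is true at a world of a model, and identify terms with their values there. Let $P_i=X_i\cap|p|$. The sets $P_i,Y_j,D_{ij}$ are nonempty by (a) and (b).

For remote $(i,j)$, let $U=P_i\cup D_{ij}$. By (a) and L6, $V_{ij}*U$ meets $D_{ij}$ and contains no $p$-world. By L7, $D_{ij}*V_{ij}\subseteq U*V_{ij}$, so $U*V_{ij}$ meets $Y_j$. By L7 again, $Y_j*U\subseteq V_{ij}*U$. Thus $Y_j*U$ misses $P_i$, which by Lemma~\ref{sound} means $D_{ij}<_{Y_j}P_i$.

By (b), $P_{j+1}\le_{Y_j}X_{j+1}$, and $X_{j+1}$ is strictly below both $X_j$ and $D_{ij}$ in $\le_{Y_j}$. Since $X_j\le_{Y_j}P_j$, we obtain
\[P_{j+1}<_{Y_j}P_i\quad\text{for all }i\ne j+1.\]
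By (c) and L7, $P_{j+1}*(Y_j\cup Y_{j+1})$ misses $Y_j$.

Apply Lemma~\ref{pull} with $2k$ formal points, where $q_j$ lists $P_{j+1}$ and $w_j$ lists $Y_j$. For a nonempty set $I$ of indices, put $Q_I=\{q_j\mid j\in I\}$ and $Z_I=\{w_j\mid j\in I\}$. Let $Q$ and $Z$ be the full sets. Omitting braces on singletons, we have shown that
\begin{equation}\label{cyc}
w_j\odot Q=\{q_j\},\qquad q_j\odot\{w_j,w_{j+1}\}=\{w_{j+1}\}.
\end{equation}
By S3, it follows that $w_j\notin q_j\odot Z$.

First, $Q\odot Z=Z$. Otherwise it contains some $w_j$ but not $w_{j+1}$. For $Z'=\{w_j,w_{j+1}\}$, S3 gives $Q\odot Z'=\{w_j\}$. Then S4 gives $Z'\odot Q=\{q_j\}$, and next $Q\odot Z'=q_j\odot Z'=\{w_{j+1}\}$, a contradiction.

By S3, S4 and (\ref{cyc}), we now have $Q\odot Z_I=Z_I$ and $Z_I\odot Q=Z_I\odot Q_I=Z\odot Q_I=Q_I$. So S4 gives
\[Q_I\odot Z_I=Q\odot Z_I=Z_I,\qquad Q_I\odot Z=\bigcup_{j\in I}q_j\odot Z.\]
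By S3, therefore, if $Q_I\odot Z$ meets $Z_I$, then it includes $Z_I$.

Choose $j$ and $w_l\in q_j\odot Z$. Then $l\ne j$. Let $m$ be a third index, and put $Q'=\{q_j,q_l\}$. Taking $I=\{j,l\}$ shows that $w_j,w_l\in Q'\odot Z$. Taking $I=\{j,l,m\}$, and using $w_m\notin q_m\odot Z$, shows that $w_m\in Q'\odot Z$. These conclusions are symmetric in $j$ and $l$, so we may assume that $q_l\in w_m\odot Q'$.

Let $Z'=\{w_j,w_m\}$. By S3, $Q'\odot Z'=Z'$, so $q_l\in Z'\odot Q'$ by S4. But $Z'\odot Q=\{q_j,q_m\}$, so $Z'\odot Q'=\{q_j\}$ by S3. This contradiction shows that $\theta$ is unsatisfiable. $\Box$

\subsection{Proof of Theorem \ref{main}}\label{pfmain}
\paragraph{Soundness.}
M1 and M2 are clear. If $\R_{G_\lambda}(u)\ne\emptyset$, the worlds of least $\lambda$-cost are those with $d_i=0$ for all $i\in G_\lambda$. This gives M3 and M4.

Let $r$ be a revision expression. If $X_m=\emptyset$, then $[r]\varphi$ is true, which gives R1. Otherwise exactly one $J$ satisfies $sel(J)$, and $m\in J$. The set $Y=\bigcap_{k\in J}X_k$ is nonempty and is disjoint from every $X_k$ with $k\notin J$. For $w\in X_m\setminus Y$, take the largest $k\in J$ with $w\notin X_k$. By $sel(J)$, the world $w$ agrees with the members of $Y$ on all $X_l$ with $l>k$, so it comes strictly after them. Thus $Y$ is an initial segment of $X_m$, and its order is $\le^u_{\{i\}}$.

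It follows that, for every index, $[G|H,\alpha]\varphi$ is true at $u$ iff $\varphi$ holds initially in $(\R_H(u)\cap|\alpha|,\le^u_G)$. It also follows that R2 is valid. U1, U2, C1--C3 and C5 are now immediate. The antecedent of C4 says that every world of $\R_H(u)\cap|\alpha|$ has a $\beta$-world of that set at or below it, and that the set is nonempty. This gives the consequent. C6 follows from (i) and (ii).

\paragraph{Adding worlds.}
For completeness we enlarge the model of Section~\ref{pfarb}. For each type $t$ we add labelled worlds of two kinds. A \emph{shadow} of a core world $v\in C^t$ has the label of $v$ and is placed in some of the sets $R_i^t$ that contain $v$. A \emph{satellite} is placed in none of them. As before, $\R_i(u)=R_i^{\tau(u)}$, and the frame comes from the cores by Lemma~\ref{glue}.

\begin{mylma}\label{shadow}
Adding any set of shadows and satellites does not change the set of labels of any difference-free term.
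\end{mylma}
\pf We show by induction that the new value of a term consists of its value in the core and some shadows of members of that value. This holds for agents and is preserved by $\cap$ and $\cup$. In particular, emptiness and disjointness of values are unchanged. For $a\arb b$, the cases of empty or overlapping arguments follow at once. If the arguments are nonempty and disjoint, then both meet $C^t$ and neither meets another core. So Lemma~\ref{glue} returns the value in the core. $\Box$

Thus the base operators need no further attention. For each nonempty $H$ and each $s\in T_H$, add a shadow $w_{H,s}$ with label $s$ that lies in $R_i^t$ exactly when $i\in H$. Lemma~\ref{core} supplies a suitable core world. All the constructions below are made separately for each $t$.

For a weight vector $\lambda$, put $\ell^\lambda=(2,\ldots,2)-\lambda/\|\lambda\|_2\in[1,2]^n$. By the Cauchy--Schwarz inequality,
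\begin{equation}\label{cs}
\nu\cdot\ell^\lambda\ge\nu\cdot\ell^\nu,\quad\text{with equality iff $\lambda$ and $\nu$ are proportional.}
\end{equation}

\paragraph{Majority merging.}
Call a group $G$ \emph{consistent} if $T_G\ne\emptyset$. Choose one representative of each proportionality class of weight vectors in $\varphi_0$. By M2 it suffices to treat these. For each representative $\lambda$ and each $s\in T_\lambda$, add a satellite $m_{\lambda,s}$ with label $s$. By M1, $T_\lambda\ne\emptyset$. For all $s'\in T_{\{i\}}$, put
\[\mu(m_{\lambda,s},w_{\{i\},s'})=\begin{cases}0&\text{if $G_\lambda$ is consistent and $i\in G_\lambda$,}\\ \ell^\lambda_i&\text{if $G_\lambda$ is inconsistent.}\end{cases}\]
Extend $\mu$ symmetrically, and give all other pairs of distinct worlds the distance $K$. Here $K\ge6$ is so large that $K\nu_i>2\sum_j\nu_j$ for every $\nu$ in $\varphi_0$ and every $i\in G_\nu$.

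At a world labelled $t$, a satellite $m_{\lambda,s}$ with $G_\lambda$ inconsistent has the distance vector $\ell^\lambda$. Every other world has a vector in $\{0,K\}^n$ whose set of zero coordinates is empty or consistent.

If $G_\nu$ is inconsistent, then by (\ref{cs}) and the choice of $K$, the worlds of least $\nu$-cost are the $m_{\nu,s}$. If $G_\nu$ is consistent, they are the members of $\bigcap_{i\in G_\nu}R_i^t$ and the $m_{\lambda,s}$ with $G_\lambda\supseteq G_\nu$ consistent. By M3 and M4 their labels lie in $T_\nu$, and the $m_{\nu,s}$ are among them. In both cases, the worlds of least $\nu$-cost have exactly the labels $T_\nu$.

\paragraph{Rankings.}
Fix an index $(G,H)$. For nonempty $S\subseteq T_H$, put
\[f(S)=\{s\in T_H\mid\neg[G|H,\chi_S]\neg\chi_s\in\Gamma_t\}.\]
By C1 and C2, the analogue of (\ref{box}) holds for $[G|H,\chi_S]$ and $f(S)$. By C2 and C3, $\emptyset\ne f(S)\subseteq S$. By C4 and C5, $f(S')=f(S)\cap S'$ whenever $S'\subseteq S$ meets $f(S)$.

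Give rank 0 to $f(T_H)$, rank 1 to $f(T_H\setminus f(T_H))$, and so on. This defines $\rho_{G,H}:T_H\to\{0,\ldots,|T|-1\}$, and $f(S)$ is the set of members of $S$ of least rank. By C2 and C5, for Boolean combinations $\alpha,\psi$ of members of $\Sigma$,
\begin{equation}\label{rank}
[G|H,\alpha]\psi\in\Gamma_t\quad\text{iff}\quad\text{all least-ranked $\alpha$-types in $T_H$ satisfy $\psi$.}
\end{equation}
If $(G,H)$ is not an index of the language, put $\rho_{G,H}=0$. We write $\rho_{i,H}$ for $\rho_{\{i\},H}$.

\paragraph{Realizing the rankings.}
For each nonempty $G$ and each $s\in T$, add a satellite $z_{G,s}$ with label $s$. Write $\ell^G$ for $\ell^{\one_G}$. Choose an integer $N>\max(3n,|T|)$. By (\ref{cs}), there is a rational $\varepsilon>0$ such that $\varepsilon|T|\le1$ and
\[\one_G\cdot\ell^G+\varepsilon n|T|<\one_G\cdot\ell^{G'}\quad\text{whenever }G\ne G'.\]
Define a symmetric distance $\delta$ that vanishes on the diagonal by
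\begin{align*}
\delta(z_{G,s},w_{\{i\},s'})&=\ell_i^G+\varepsilon\rho_{G,\emptyset}(s),\\
\delta(w_{\{j\},s},w_{\{i\},s'})&=N+\rho_{i,\{j\}}(s)+\rho_{j,\{i\}}(s')&&(i\ne j),\\
\delta(w_{H,s},w_{\{i\},s'})&=N|H|+\rho_{i,H}(s)&&(|H|\ge2,\ i\notin H).
\end{align*}
All other pairs of distinct worlds have distance $N(n+1)$.

Let $\le_{\mathcal U}$ order the worlds by the cost $\sum_{U\in\mathcal U}\min_{v\in U}\delta(w,v)$. Conditions (i), (ii) and (iv) are immediate. For (iii), take a world $w'\in U'$ nearest to $w$.

Let $\tau(u)=t$ and let $(G,H)$ be an index. We claim that $\le_G^u$ arranges $\R_H(u)$ as follows. The members of $\R_{G\cup H}(u)$ have cost 0. If $G\not\subseteq H$, they are followed by one world of each type in $T_H$, ordered by $\rho_{G,H}$. All remaining worlds come strictly later.

For $H=\emptyset$, the worlds in the middle are the $z_{G,s}$. Their costs are $\one_G\cdot\ell^G+\varepsilon|G|\rho_{G,\emptyset}(s)\le3n$. The $z_{G',s}$ with $G'\ne G$ cost more by the choice of $\varepsilon$. Every other world outside $\R_G(u)$ costs at least $N$.

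For $G=\{i\}$ and $i\notin H\ne\emptyset$, the worlds in the middle are the $w_{H,s}$. The cost of $w_{H,s}$ is $N|H|+\rho_{i,H}(s)$. When $H=\{j\}$, this holds because $\rho_{j,\{i\}}$ takes the value 0 and the third line of the definition gives values of at least $2N$. Every other world of $\R_H(u)\setminus\R_i(u)$ costs at least $N(|H|+1)$. This proves the claim.

\paragraph{Truth lemma.}
We prove (\ref{truth}) by induction on the length of $\psi$. The base and majority cases follow from (\ref{box}), Lemma~\ref{shadow} and the description of the worlds of least cost.

Let $\alpha$ and $\psi$ be Boolean combinations of wffs for which (\ref{truth}) is known, and let $\tau(u)=t$. Since $\R_H(u)$ has exactly the labels $T_H$, the wff $[H]\psi$ is true at $u$ iff it belongs to $\Gamma_t$. This includes $H=\emptyset$. The same equivalence holds for $[G|H,\alpha]\psi$. If some type in $T_{G\cup H}$ satisfies $\alpha$, it follows from C6, which is valid and belongs to $\Gamma_t$. Otherwise it follows from the claim and (\ref{rank}). This settles general merging.

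For a revision expression, the wffs $con(J)$, and hence $sel(J)$, are true at $u$ iff they belong to $\Gamma_t$. So R1 and R2 reduce this case to the preceding one. Thus $\varphi_0$ is satisfiable.

\paragraph{Size and decidability.}
If $\varphi_0$ has length $l$, there are at most $2^l$ types. The algebra $B$ in Lemma~\ref{core} is generated by at most $l+n$ elements. So each type contributes $2^{O(l+n)}$ worlds.

With rational weights, the proof uses only axioms with rational weights, and the theorems are recursively enumerable. A non-theorem fails in a finite model given by a finite frame and by functions $\mu,\delta$ with real algebraic values. Such models can be enumerated and checked. Hence validity is decidable. $\Box$

\subsection{Proof of Theorem \ref{metric}}
Write $\sigma_i(\nu)=\sum_{j\ne i}\nu_j$.

\paragraph{Soundness.}
Let $\lambda_i=\sigma_i(\lambda)$. Put $f=\sum_{j\ne i}\lambda_jd_j$, and let $m$ be the infimum of $f$ on $\R_i(u)$. By the triangle inequality, $f(v)\le f(w)+\lambda_i\mu(w,v)$. So $g=f+\lambda_id_i-m$ is nonnegative, and it has infimum 0 on $\R_i(u)$. The $(\lambda+c\one_i)$-cost is $m+g+cd_i$.

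For $c>0$, the functions $g+cd_i$ are within constant factors of one another. If they have zeros, then $[\lambda+c\one_i]\varphi$ says that $\varphi$ is true on their common zero set. Otherwise it says that $\varphi$ is true on $\{g+cd_i<\varepsilon\}$ for some $\varepsilon>0$. Neither condition depends on $c$, which proves M5.

In the second case, all these sets meet $\R_i(u)$. So $[i]\varphi\wedge[\lambda+\one_i]\neg\varphi$ forces the first case. The zero set is then $\{g=0\}\cap\{d_i=0\}$, and its members have least cost for both $\lambda$ and $\one_i$. This proves M6.

\paragraph{The metric.}
For completeness we change only the majority part of Section~\ref{pfmain}. We add countably many shadows and satellites, which Lemma~\ref{shadow} permits. They receive the default $\delta$-distance, so the treatment of general merging and revision is unchanged.

We partition $W$ into metric components of diameter at most 6, and put distinct components at distance $K$. This defines a metric $\mu$. Every world not mentioned below is a component by itself.

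For $\lambda$ in $\varphi_0$ with $G_\lambda$ consistent, and for $s\in T_\lambda$, take a copy of $\{0\}\cup\{1/k\mid k\ge1\}$. The point 0 is a satellite with label $s$. The other points are shadows lying in $R_i^t$ exactly for $i\in G_\lambda$.

For $\nu$ in $\varphi_0$ with $G_\nu$ inconsistent, put $\nu_i^\circ=\min(\nu_i,\sigma_i(\nu))$. Since $|G_\nu|\ge2$, every $\sigma_i(\nu)$ is positive, and at most one coordinate changes. Choose representatives $\lambda$ of the proportionality classes of the vectors $\nu^\circ$. For each such $\lambda$ and each $s\in T_\lambda$, build a \emph{star} with $n$ legs, with distances measured along the legs. Its centre is a satellite with label $s$. Leg $i$ has points at distances $\ell_i^\lambda+1/k$ from the centre, for $k\ge1$. Unless stated otherwise, these are shadows lying only in $R^t_i$.

If $\lambda_i=\sigma_i(\lambda)$, let $S=T_{\lambda+\one_i}$ and modify leg $i$ as follows.
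\begin{itemize}
\item Suppose $S$ meets $T_{\{i\}}$. For even $k$, use shadows with a label in $S\cap T_{\{i\}}$. For odd $k$, use satellites whose labels run cyclically through $S$.
\item Suppose $S$ misses $T_{\{i\}}$. Then M6, with $\varphi=\chi_{T_{\{i\}}}$, gives $S\subseteq T_{\one_i}\cap T_\lambda$. Add a satellite, called a \emph{tip}, at distance exactly $\ell^\lambda_i$ on leg $i$. There are $|T_\lambda|\ge|S|$ stars for $\lambda$, so we can label these tips so that their set of labels is exactly $S$.
\end{itemize}

\paragraph{The costs.}
We show that at a world labelled $t$, each operator $[\nu]$ of $\varphi_0$ quantifies over exactly the labels $T_\nu$.

Suppose $G_\nu$ is consistent. The worlds of cost 0 are the members of $\bigcap_{i\in G_\nu}R_i^t$, the points 0 of the components for consistent $G_\lambda\supseteq G_\nu$, and, if $G_\nu=\{i\}$, the tips on legs numbered $i$. By M2--M4 and the choice of tips, their labels are exactly $T_\nu$.

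Suppose $G_\nu$ is inconsistent, and put $m=\nu^\circ\cdot\ell^{\nu^\circ}$. By the choice of $K$, the costs of worlds outside the stars of $t$ exceed $m$ by a fixed positive amount. Let $\nu^{(i)}$ be $\nu$ with its $i$th coordinate replaced by $\sigma_i(\nu)$. In a star for $\lambda$, the centre costs $\nu\cdot\ell^\lambda$. A point $w$ at distance $\ell_i^\lambda+\varepsilon$ on leg $i$ costs
\[\nu^{(i)}\cdot\ell^\lambda+\sigma_i(\nu)\varepsilon+\nu_id_i(w),\qquad\text{where }0\le d_i(w)\le\varepsilon.\]
Both $\nu$ and $\nu^{(i)}$ are coordinatewise at least $\nu^\circ$, and $\nu^{(i)}=\nu^\circ$ iff $\nu_i\ge\sigma_i(\nu)$. By (\ref{cs}), the infimum of the costs is $m$. There are finitely many stars, so costs sufficiently close to $m$ occur only in the stars for the representative $\lambda$ of $\nu^\circ$. Within these stars, they occur only at the centres when $\nu=\nu^\circ$, and on the legs $i$ with $\nu_i\ge\sigma_i(\nu)$.

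If $\nu=\nu^\circ$, the minimum is attained exactly at the centres and tips of these stars. Their labels are $T_\lambda=T_\nu$.

Otherwise $\nu_i>\sigma_i(\nu)$ for one $i$, and only leg $i$ is involved. Then $\lambda_i=\sigma_i(\lambda)$, and $T_\nu=T_{\lambda+\one_i}$ by M2 and M5. If these legs have tips, the minimum is attained exactly at the tips, whose labels are $T_\nu$. If they have none, the minimum is not attained. Every sufficiently low initial segment is then contained in these legs and includes all but finitely many of their points, so its labels are exactly $T_\nu$.

The truth lemma now follows as in Section~\ref{pfmain}. $\Box$

\end{document}
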